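# Dirichlet Priors and Large Deviations for Level Crossing Probabilities when Jumps Are Aggregated over Short Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictive level crossing probabilities for a compound Poisson process with upward jumps and negative drift, when only the total of the jumps in each period of length $\Delta$ is recorded. The prior is a finite mixture of Gamma distributions for the intensity and a Dirichlet process for the jump law. We assume that the base measure and the true jump law have continuous positive densities on the same interval $[0,M]$, that the true mean drift is negative, and that $\Delta$ is fixed and sufficiently small. We identify the limit of the posterior distributions and the exponential decay rate of the predictive probabilities through a system of convolution equations. The limit has the correct mean drift, but it never equals the true parameter. If the base measure is proportional to the true jump law, the predictive probability is exponentially smaller than the true one for a range of levels proportional to the sample size.

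*AMS (2000) subject classification.* Primary 62C10, 60F10; secondary 62G20.

*Keywords and phrases.* Large deviations, Bayes asymptotics, Dirichlet process, decompounding, level crossing probabilities.

## 1 Introduction

An insurer who has to estimate a probability of ruin may know the daily or weekly totals of the claims, but not the claims themselves. In this paper we ask what becomes of the Bayesian large deviation estimates of level crossing probabilities with data of this kind.

Let $(Z_t)$ be a compound Poisson process starting at zero, with intensity $\lambda$, jump law $\ell$ on $[0,M]$ and known drift $-c<0$. The unknown parameter is the Lévy measure $\nu=\lambda\ell$, and its true value is $\nu_0=\lambda_0\ell_0$. Let $\psi(Q,\nu)$ be the probability that $(Z_t)$ ever reaches the level $Q>0$. The *predictive level crossing probability* is
$$\psi_n(Q)=\int\psi(Q,\nu)\,\Pi(d\nu\,|\,[\mathrm{data}]_n).\tag{1.1}$$

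Macci and Petrella (2006) take $\Pi=\pi\otimes D_\mu$, where $\pi$ is a finite mixture of Gamma distributions for $\lambda$ and $D_\mu$ is a Dirichlet process for $\ell$ (Ferguson, 1973). They observe the jumps one by one and find the decay rate of (1.1) when $Q$ is proportional to $n$. They conclude that the Bayesian estimate is conservative: on the exponential scale it is never below the true probability.

For Brownian motion their data are increments, and for known $\ell$ they also consider counts per period. We keep their prior, with $\ell$ unknown, and use the increments:
$$[\mathrm{data}]_n=Y=(Y_1,\dots,Y_n),\qquad Y_i=Z_{i\Delta}-Z_{(i-1)\Delta}+c\Delta.\tag{1.2}$$
The law of $Y_1$ determines $\nu$, so one might expect only a loss of efficiency. This is not what happens. Suppose that $\mu$ and $\nu_0$ have continuous positive densities on $[0,M]$, that the true mean drift is negative, and that $\Delta$ is fixed and small. We prove the following.

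- The posterior concentrates exponentially fast at a measure $\nu_\Delta$, given by an explicit system of equations (Proposition 3.1).
- The same system gives the exact decay rate of $\psi_n(qn\Delta)$ for every $q>0$ (Proposition 4.1).
- We have $\nu_\Delta\ne\nu_0$ for every such pair $(\mu,\nu_0)$, and the bias has an explicit first order term in $\Delta$ (Proposition 5.1).
- If the prior guess for the jump law is exactly right, then for small $q$ the Bayesian estimate understates the risk by an exponential factor (Proposition 5.2).

The reason is that jump sizes repeat under a Dirichlet prior. A total $Y_i$ can be explained as a copy of a jump from another period, plus a new jump that makes up the difference. Each such explanation has relative weight of order $1/n$, but there are of order $n$ of them for each period. They link the periods into trees, and our system of equations counts these trees.

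Large deviations for Dirichlet posteriors, with an application to ruin, go back to Ganesh and O'Connell (2000). For later results see Belomestny et al. (2023) and Feng (2025), and for a frequentist treatment of data-driven capital see Henkes et al. (2026). In these works the unknown law is sampled directly, so Dirichlet posteriors are conjugate.

Inference from (1.2) is called decompounding (Buchmann and Grübel, 2003). Posterior consistency is known for suitable priors on jump densities (Gugushvili et al., 2018; Nickl and Söhl, 2019) and for integer jumps (Gugushvili et al., 2020). Those models are dominated, and ours is not. Inconsistency caused by Dirichlet priors is classical in the location problem (Doss, 1985; Diaconis and Freedman, 1986), and Linero (2026) gives a recent example with mixtures of Dirichlet processes. Our contribution is to determine the limit and the large deviation rates in a model where the posterior has no closed form.

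Section 2 contains the preliminaries and the system of equations. The posterior distributions are analysed in section 3 and the level crossing probabilities in section 4. In section 5 we compare the Bayesian answers with the true ones. The system is solved in the appendix.

## 2 Preliminaries

*2.1. Notation and hypotheses.* We choose the unit so that $M=1$, and we assume throughout:

**(H)** $\mu$ and $\nu_0$ are finite measures on $[0,1]$ whose densities are continuous and strictly positive on $[0,1]$.

A measure and its density share a symbol, and densities are extended by zero. We write $\langle f,\nu\rangle=\int f\,d\nu$ and $|\mu|=\langle1,\mu\rangle$, and we put
$$e^{*\sigma}=\delta_0+\sum_{k\ge1}\frac{\sigma^{*k}}{k!},\qquad (r\star\zeta)(x)=\int r(x+v)\,\zeta(dv)\quad(0\le x\le1).$$
For a vector $a$ of nonnegative integers, $|a|=\sum a_i$ and $a!=\prod a_i!$.

"Almost surely" refers to the true law of the data. Under this law the $Y_i$ are i.i.d. with distribution $(1-p)\delta_0+g(y)\,dy$, where
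$$p=1-e^{-\Delta\lambda_0},\qquad g=(1-p)\sum_{k\ge1}\frac{(\Delta\nu_0)^{*k}}{k!}.$$
We set $I=\{i\le n:Y_i>0\}$, $N=|I|$ and $m=n+1$.

For $K>1$ let
$$\mathcal K=\{\kappa\in C[0,1]:1/K<\kappa<K\}.$$
The letter $C$ denotes constants that depend only on $K,\mu,\nu_0$ and may change from line to line. "$\Delta$ small" means that $\Delta$ is below a positive threshold depending on the same quantities, and from section 4 onwards also on $c$.

*2.2. The posterior distribution.* Let $\Pi^\circ$ be the prior in which $\pi$ is the Gamma distribution with shape $|\mu|$ and rate $\Delta$. The general prior $\Pi$ has a positive density $W(\lambda)$ with respect to $\Pi^\circ$. The two posterior expectations are therefore related by
$$\mathbb E_n[F]=\mathbb E_n^\circ[WF]\,/\,\mathbb E_n^\circ[W].\tag{2.1}$$

For $\kappa\in\mathcal K$, define a measure on $[0,\infty)^n$ by assigning to a function $F\ge0$ the integral
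$$\sum_{k\ge0}\frac1{k!}\sum_{a_1,\dots,a_k}\int F\Big(\sum_jx_ja_j\Big)\prod_{j=1}^k\frac{(|a_j|-1)!}{a_j!\,(m\kappa(x_j))^{|a_j|}}\,\mu(dx_j).\tag{2.2}$$
Here the $a_j$ range over the nonzero vectors of $n$ nonnegative integers. We regard them as the columns of a matrix $(a_{ij})$.

Keep only the matrices whose nonzero rows are those in $I$ and whose rank is $N$. They give an absolutely continuous measure on $(0,\infty)^I$. We write its density as $m^{-N}\mathcal L_\kappa(y)$.

**Lemma 2.1.** *Any two versions of the posterior agree almost surely, and almost surely*
$$\mathbb E_n^\circ\big[e^{m\Delta\langle1-\kappa,\nu\rangle}\big]=e^{-\langle\log\kappa,\mu\rangle}\,\frac{\mathcal L_\kappa(Y)}{\mathcal L_1(Y)}.$$

**Proof.** We use the standard Poisson calculus for Gamma processes (compare Lo, 1982, and Zhou et al., 2016). Under $\Pi^\circ$ we have $\Delta\nu=\sum_js_j\delta_{x_j}$, where the points $(s_j,x_j)$ form a Poisson process with intensity $s^{-1}e^{-s}ds\,\mu(dx)$.

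Let $a_{ij}$ be the number of jumps of size $x_j$ in period $i$. Given $\nu$, these numbers are independent and Poisson with means $s_j$, and $Y=\sum_jx_ja_j$. Hence the triples $(s_j,x_j,a_j)$ form a Poisson process with intensity $s^{|a|-1}e^{-ms}ds\,\mu(dx)/a!$.

The points with $a=0$ are independent of the others. By the formulae of Campbell and Frullani, they contribute the factor $e^{-\langle\log\kappa,\mu\rangle}$ to the expectation of $\exp(m\sum_js_j(1-\kappa(x_j)))$. The other points have total intensity $|\mu|\log m$. Integrating out their weights $s_j$, we find that the prior expectation of $e^{m\Delta\langle1-\kappa,\nu\rangle}F(Y)$ is $m^{-|\mu|}e^{-\langle\log\kappa,\mu\rangle}$ times (2.2).

On $(0,\infty)^I$, the matrices of rank less than $N$ charge only a countable union of proper subspaces, which is null under the true law. Diagonal matrices show that $\mathcal L_1>0$ almost everywhere. So the true law of $Y$ is absolutely continuous with respect to its prior predictive law, and both assertions follow. □

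*2.3. A system of equations.* Given $\kappa\in\mathcal K$ and two functions $\sigma,\tau$ on $[0,1]$, put
$$\eta=\frac{\mu}{\kappa-\tau},\qquad h=\eta*e^{*\sigma},\qquad r=\frac gh.\tag{2.3}$$
The system is
$$\sigma=\frac{\eta}{\kappa-\tau}\,(r\star e^{*\sigma}),\qquad\tau=r\star h.\tag{2.4}$$
It does not involve $\pi$. Its solutions do not change when $\mu$ is multiplied by a constant.

**Lemma 2.2.** *For $\Delta$ small and every $\kappa\in\mathcal K$, the system (2.3)–(2.4) has exactly one solution in*
$$\mathcal S=\Big\{(\sigma,\tau)\in C[0,1]^2:\ \tfrac12\le\frac{\kappa\sigma}{\Delta\nu_0}\le2,\ \ 0\le\tau\le\frac1{4K}\Big\}.$$
*Iteration of (2.3)–(2.4) from any point of $\mathcal S$ converges to this solution, and it satisfies*
$$\Big|\frac{\kappa\sigma}{\Delta\nu_0}-1\Big|\le C\Delta,\qquad\tau\le C\Delta,\qquad r(y)\le C\Delta e^{Cy}.\tag{2.5}$$
*The function $h$ is positive on $[0,\infty)$, bounded, and continuous except at $1$. The ratio $|\log h(y)|/(1+y^2)$ is bounded.*

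The proof is in the appendix. For this solution we define
$$\Phi(\kappa)=\int_0^\infty g\log h\,dy-\langle\tau,\sigma\rangle.\tag{2.6}$$

## 3 Bayesian analysis for aggregated jumps

We shall show that $n^{-1}\log\mathcal L_\kappa(Y)\to\Phi(\kappa)$.

Consider a tree on $\{1,\dots,k\}$ with an orientation on each edge. Period $j$ owns a jump of size $x_j$, and an arrow $j\to i$ means that period $i$ contains a copy of it. The totals are
$$y_i=x_i+\sum_{j\to i}x_j.$$
After a reordering of the vertices, the map $x\mapsto y$ is triangular with unit diagonal. Let $d_j$ be the number of arrows leaving $j$, and set
$$U_k(y)=\sum_{\text{oriented trees}}\ \prod_{j=1}^k\frac{\mu(x_j)\,d_j!}{\kappa(x_j)^{d_j+1}},$$
where a term is zero unless $x\in[0,1]^k$. For a function $r\ge0$ set
$$\mathcal T_k=\frac1{k!}\int U_k(y)\prod_{i=1}^kr(y_i)\,dy,\qquad\mathcal T(\kappa,r)=\sum_{k\ge1}\mathcal T_k.$$

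*3.1. The upper bound.* We bound connected graphs by their spanning trees, as in the theory of cluster expansions (Penrose, 1967).

**Lemma 3.1.** *Let $\Delta$ be small and $\kappa,\kappa'\in\mathcal K$. Let $h,r$ come from the solution for $\kappa'$. Then $\mathcal T(\kappa,r)<\infty$ and, almost surely,*
$$\limsup_{n\to\infty}\frac1n\log\mathcal L_\kappa(Y)\le\int g\log h+\mathcal T(\kappa,r)-p.$$

**Proof.** Fix $I$ with $N\le2pm$, and let $\mathcal I_N=\int\mathcal L_\kappa(y)\prod_{i\in I}r(y_i)\,dy$.

*Reduction to connected graphs.* A matrix of rank $N$ has a nonzero minor of order $N$. So there is a map $o$ from its columns onto $I$ with $a_{o(j)j}\ge1$ for all $j$. Hence the indicator of rank $N$ is at most $\sum_o\prod_ja_{o(j)j}$, where the sum is over all maps onto $I$.

Call $o(j)$ the owner of column $j$. Let $l_i\ge1$ be the number of columns owned by $i$, and let $b_j$ be $a_j$ with one unit removed in row $o(j)$. Then (2.2) gives
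$$\mathcal I_N\le\sum_{(l_i),(b_j)}\ \prod_{i\in I}\frac{m^{1-l_i}}{l_i!}\int\prod_{i\in I}r(y_i)\prod_j\frac{|b_j|!}{b_j!\,m^{|b_j|}\kappa(x_j)^{|b_j|+1}}\,\mu(dx_j),\tag{3.1}$$
where $y_i=\sum_{o(j)=i}x_j+\sum_jb_{ij}x_j$.

Draw $b_{ij}$ arrows from $o(j)$ to $i$. Each term of (3.1) factorizes over the connected components of the resulting graph on $I$. Denote by $k!\,m^{1-k}z_k$ the sum of the connected terms on $k$ given periods. The exponential formula, evaluated at the point $m$, gives
$$\mathcal I_N\le N!\,m^{-N}\exp\Big(m\sum_{k\le2pm}z_k\Big).\tag{3.2}$$

A connected term has at least $k$ columns and at least $k-1$ arrows, and both minima are attained exactly by the oriented trees. Thus $z_k$ is a power series in $1/m$ with nonnegative coefficients and constant term $\mathcal T_k$.

*A uniform bound.* We claim that
$$z_k\le(C\Delta)^k\qquad(1\le k\le2pm).\tag{3.3}$$
Jumps are at most $1$, so (2.5) gives $r(y_i)\le\Delta\,C^{\,l_i+\sum_jb_{ij}}$. Also
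$$\frac{|b_j|!}{\kappa(x_j)^{|b_j|+1}}\le\int_0^\infty s_j^{|b_j|}e^{-s_j/K}\,ds_j.$$
Insert these bounds and integrate out the $x_j$. Let $S_i$ be the sum of the $s_j$ owned by $i$.

The unrestricted sum over the $b_{ij}$ equals $\exp(Ck\sum_iS_i/m)$. Requiring an arrow between $i$ and $i'$ multiplies it by at most $C(S_i+S_{i'})/m$, because $e^z-1\le ze^z$. A connected graph contains a spanning tree, and Cayley's formula gives
$$\sum_{\text{trees}}\ \prod_{\{i,i'\}\text{ edge}}(S_i+S_{i'})\le\sum_{\text{trees}}\prod_i(1+S_i)^{\deg i}=\prod_i(1+S_i)\,\Big(\sum_i(1+S_i)\Big)^{k-2}.$$
The sum over $l_i$ gives $S_i$ a density of at most
$$e^{-S/K}\sum_{l\ge1}\frac{m^{1-l}C^l}{l!}\,\frac{S^{l-1}}{(l-1)!}\le Ce^{-S/K+CS/m}.$$
Therefore
$$k!\,z_k\le(C\Delta)^k\int\Big(\sum_i(1+S_i)\Big)^{k}\prod_i(1+S_i)\,e^{-(1/K-Ck/m)S_i}\,dS.$$
Since $k/m\le2\lambda_0\Delta$, we have $Ck/m\le1/(4K)$ for $\Delta$ small. The inequality $v^k\le k!\,(4K)^ke^{v/(4K)}$ now yields (3.3).

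*Conclusion.* For $\Delta$ small, (3.3) and dominated convergence show that the sum in (3.2) tends to $\mathcal T(\kappa,r)<\infty$.

Given $I$, the positive $Y_i$ are i.i.d. with density $g/p=rh/p$. So the conditional mean of $\mathcal L_\kappa(Y)/\prod_{i\in I}h(Y_i)$ is $\mathcal I_N/p^N$. Moreover $N/m\to p$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,
$$\mathcal L_\kappa(Y)\le n^2\,\frac{N!}{(pm)^N}\,e^{m\mathcal T(\kappa,r)+o(n)}\prod_{i\in I}h(Y_i).$$
Stirling's formula and the strong law of large numbers finish the proof. □

*3.2. The lower bound.* We first evaluate the sums over trees when $\kappa'=\kappa$.

**Lemma 3.2.** *Let $\Delta$ be small, and let $\sigma,\tau,h,r$ come from the solution for $\kappa\in\mathcal K$. Then:*

*(i) for almost every $y$,*
$$\sum_{k\ge1}\frac1{(k-1)!}\int U_k(y,y_2,\dots,y_k)\prod_{i=2}^kr(y_i)\,dy_i=h(y);$$

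*(ii) $\sum_kk\mathcal T_k=p$ and $\mathcal T(\kappa,r)=p-\langle\tau,\sigma\rangle$;*

*(iii) for $\phi\in C[0,1]$, the derivative of $a\mapsto\mathcal T(\kappa-a\phi,r)$ at $a=0$ is $\langle\phi,\sigma\rangle$.*

**Proof.** Give an oriented tree on $\{1,\dots,k\}$, rooted at $1$, the weight
$$\frac1{(k-1)!}\prod_{j=1}^k\frac{\mu(x_j)\,d_j!}{\kappa(x_j)^{d_j+1}}\,r(y_j).$$
We define two sums of these weights over all $k$ and all trees.

- For $\sigma_*(x)$, set $x_1=x$, replace $d_1$ by $d_1+1$, and integrate over $x_2,\dots,x_k$.
- For $\tau_*(x)$, replace $y_1$ by $y_1+x$, and integrate over $x_1,\dots,x_k$.

Deleting the root leaves an unordered collection of branches. Those pointing to the root are counted by $\sigma_*$, and the others by $\tau_*(x_1)$. Hence
$$\sigma_*=\mu\sum_{d\ge0}\frac{(d+1)\tau_*^d}{\kappa^{d+2}}\,(r\star e^{*\sigma_*}),\qquad\tau_*=r\star(\eta_**e^{*\sigma_*}),\qquad\eta_*=\mu\sum_{d\ge0}\frac{\tau_*^d}{\kappa^{d+1}}.$$

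With $r$ held fixed, these formulae define an increasing map. Its iterates from $(0,0)$ count trees of bounded height, so they increase to $(\sigma_*,\tau_*)$. By (2.4), $(\sigma,\tau)$ is also a fixed point, so $\sigma_*\le\sigma$ and $\tau_*\le\tau$.

Both components of the map contain the factor $r$. By (2.5), on the pairs between $(0,0)$ and $(\sigma,\tau)$ the map has Lipschitz constant at most $C\Delta<1$ in the supremum norm. Thus $(\sigma_*,\tau_*)=(\sigma,\tau)$.

The same decomposition shows that the left side of (i) is $\eta*e^{*\sigma}=h$. Integrating (i) against $r$ gives $\sum k\mathcal T_k=\int g=p$. Cutting a marked edge gives $\sum(k-1)\mathcal T_k=\langle\tau,\sigma\rangle$, and (ii) follows.

For (iii), each tree weight is log-convex in $a$, and the sum is finite near $a=0$ by Lemma 3.1. We may therefore differentiate under the sums and integrals. Differentiation marks a vertex $j$, multiplies by $\phi(x_j)$ and replaces $d_j$ by $d_j+1$. The result is $\langle\phi,\sigma_*\rangle$. □

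**Lemma 3.3.** *For $\Delta$ small and $\kappa\in\mathcal K$, almost surely $n^{-1}\log\mathcal L_\kappa(Y)\to\Phi(\kappa)$.*

**Proof.** The upper bound follows from Lemma 3.1 and Lemma 3.2(ii). For the lower bound we count forests, much as one does for sparse random graphs (Andreis et al., 2023). We use only square matrices that are triangular with unit diagonal after reordering. Such a matrix determines the owner of each column, and its Jacobian is $1$. The $N!$ orders of its columns cancel the factor $1/N!$ in (2.2).

*Discretization.* Let $V_k(y)=U_k(y)/\prod_ih(y_i)$. This function is symmetric and almost everywhere continuous. Fix a large integer $R$. Divide $(0,R]$ into intervals $E_j$ of length $2^{-R}$, and put $g_j=\int_{E_j}g$.

A block of periods has type $\alpha$ if all its totals are in $(0,R]$ and $\alpha_j$ of them lie in $E_j$. For $1\le|\alpha|\le R$, let $v_\alpha$ be $1-1/R$ times the infimum of $V_{|\alpha|}$ over the corresponding box, and let
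$$\xi_\alpha=\frac{v_\alpha}{\alpha!}\prod_jg_j^{\alpha_j}.$$
We discard the types with $\xi_\alpha=0$. Lemma 3.2(i) gives $\sum_\alpha\alpha_j\xi_\alpha<g_j$. By monotone convergence and Lemma 3.2(ii), as $R\to\infty$,
$$\sum_\alpha\xi_\alpha\to\mathcal T(\kappa,r),\qquad\varepsilon:=p-\sum_\alpha|\alpha|\xi_\alpha\downarrow0.\tag{3.4}$$

*Forests on most of the periods.* Let $N_j$ be the number of totals in $E_j$. Put $n_\alpha=\lfloor m\xi_\alpha\rfloor$ and $N_j'=\sum_\alpha\alpha_jn_\alpha$. Almost surely $N_j/m\to g_j$, so eventually $N_j'\le N_j$. The number of families of disjoint blocks with $n_\alpha$ blocks of each type $\alpha$ is then
$$\prod_j\frac{N_j!}{(N_j-N_j')!}\ \prod_\alpha\frac1{n_\alpha!\,(\alpha!)^{n_\alpha}}.$$

The trees on a block of type $\alpha$ contribute a factor of at least $m^{1-|\alpha|}v_\alpha$ to $\mathcal L_\kappa(Y)/\prod_{i\in I}h(Y_i)$. Since $N_j!/(N_j-N_j')!\ge(N_j/e)^{N_j'}$, the total weight of these families is at least
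$$\prod_\alpha\frac{\big(m\xi_\alpha e^{-|\alpha|}(1+o(1))\big)^{n_\alpha}}{n_\alpha!}=\exp\Big(m\sum_\alpha(1-|\alpha|)\xi_\alpha+o(n)\Big).\tag{3.5}$$

Each family leaves uncovered a set $S\subset I$ of size $m\varepsilon+o(n)$. We keep only the families with one given $S$, chosen to have the largest weight. This loses a factor of at most
$$\binom m{|S|}\le\exp\big(m\varepsilon\log(e/\varepsilon)+o(n)\big).$$

*The remaining periods.* Call a block of size one with total in $(1/2,1]$ a donor. Each family has at least $\delta m$ donors, where $\delta\in(0,1)$ does not depend on the large numbers $R$ and $n$.

For $i\in S$, subtract from $Y_i$ the totals of donors, one at a time and with repetition allowed, until the remainder lies in $(0,1]$. This takes $k\le2Y_i$ steps. Give period $i$ copies of the jumps of these donors, and a jump of its own equal to the remainder. The matrix is again triangular. Since $S$ is fixed, different forests or different multisets of donors give different matrices.

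By (2.2), the jump owned by $i$ contributes a factor of at least $1/C$. A multiset $b$ of $k$ donors contributes at least $(mK)^{-k}/b!$, and it arises from at most $k!/b!$ sequences. If there are $D$ donors, the sum of $D^{-k}$ over all stopped sequences is $1$. So the choices for period $i$ contribute at least
$$\frac1{C\,h(Y_i)}\ \min_{k\le2Y_i}\frac{(\delta/K)^k}{k!}\ \ge\ e^{-C'(1+Y_i^2)},$$
where $C'$ does not depend on $R$ or $n$. By the Cauchy–Schwarz inequality and the strong law,
$$C'\sum_{i\in S}(1+Y_i^2)\le C''m\sqrt\varepsilon+o(n),$$
where $C''$ does not depend on $R$ or $n$ either.

Combining these estimates with (3.5), we obtain almost surely
$$\liminf_{n\to\infty}\frac1n\log\mathcal L_\kappa(Y)\ge\int g\log h+\sum_\alpha(1-|\alpha|)\xi_\alpha-\varepsilon\log\frac e\varepsilon-C''\sqrt\varepsilon.$$
By (3.4) and Lemma 3.2(ii), the right side tends to $\Phi(\kappa)$ as $R\to\infty$. □

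*3.3. The limit of the posterior distributions.* For $f$ with $1-f\in\mathcal K$, let $\sigma$ come from the solution for $\kappa=1-f$, and define
$$\Lambda_\Delta(f)=\frac{\Phi(1-f)-\Phi(1)}\Delta,\qquad\nu_{\Delta,f}=\frac\sigma\Delta,\qquad\nu_\Delta=\nu_{\Delta,0}.$$

**Proposition 3.1.** *Assume (H). Let $K>1$, let $\Delta$ be small, and let $\pi$ be any finite mixture of Gamma distributions. Almost surely, for all $f$ with $1-f\in\mathcal K$,*
$$\lim_{n\to\infty}\frac1{n\Delta}\log\int e^{n\Delta\langle f,\nu\rangle}\,\Pi(d\nu\,|\,[\mathrm{data}]_n)=\Lambda_\Delta(f).\tag{3.6}$$
*The function $\Lambda_\Delta$ is convex, and for $\phi\in C[0,1]$*
$$\frac d{da}\Lambda_\Delta(f+a\phi)\Big|_{a=0}=\langle\phi,\nu_{\Delta,f}\rangle.\tag{3.7}$$
*Almost surely, the posterior mass outside any weak neighbourhood of $\nu_\Delta$ tends to zero exponentially fast.*

**Proof.** Consider first the prior $\Pi^\circ$, with $m$ in place of $n$ in the exponent. Lemmas 2.1 and 3.3 give (3.6) almost surely for each $f$. The functions of $f$ on the left are convex and nondecreasing. Hence so is $\Lambda_\Delta$, which is therefore locally bounded and continuous.

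Enclose $(n/m)f$ between members of a countable dense set. This gives (3.6) as stated for $\Pi^\circ$, for all $f$, outside a single null set.

For general $\pi$, every real power of $W(\lambda)$ is bounded by a multiple of $\lambda^{-a}+e^{a\lambda}$ for some $a>0$. We check that both terms have bounded posterior means.

- The sequence $\mathbb E_n^\circ[e^{a\lambda}]$ is eventually bounded, by Jensen's inequality and (3.6) with $f$ a small positive constant.
- Given the whole path on $[0,n\Delta]$, $\lambda$ has a Gamma law with rate $m\Delta$ and shape at least $N$. So $\mathbb E_n^\circ[\lambda^{-a}]$ is eventually bounded.

Put $X=n\Delta\langle f,\nu\rangle$. For each $b>1$, Hölder's inequality now gives
$$b\log\mathbb E_n^\circ[e^{X/b}]-O(1)\le\log\mathbb E_n^\circ[We^X]\le b^{-1}\log\mathbb E_n^\circ[e^{bX}]+O(1).$$
Divide by $n\Delta$, let $n\to\infty$ and then $b\downarrow1$. With (2.1), this proves (3.6).

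Next let $h,r$ come from the solution for $\kappa=1-f$. By Lemmas 3.1 and 3.3, for $a$ near $0$,
$$\Phi(\kappa-a\phi)\le\int g\log h+\mathcal T(\kappa-a\phi,r)-p,$$
with equality at $a=0$. A convex function touched from above by a differentiable function has the same derivative at the point of contact. So (3.7) follows from Lemma 3.2(iii).

Finally, (3.6), (3.7) and Chernoff's bound show that $|\langle\phi,\nu-\nu_\Delta\rangle|>\varepsilon$ has exponentially small posterior probability, for each $\phi\in C[0,1]$ and $\varepsilon>0$. □

## 4 Estimation of level crossing probabilities

Let $w(\nu)=\sup\{\gamma\ge0:\int(e^{\gamma x}-1)\,\nu(dx)\le c\gamma\}$. We use the two-sided Lundberg inequality for jumps bounded by $1$ (see Macci and Petrella, 2006, (4.3)):
$$e^{-w(\nu)(Q+1)}\le\psi(Q,\nu)\le e^{-w(\nu)Q}.\tag{4.1}$$
Put $\varphi_\gamma(x)=\int_0^xe^{\gamma v}dv$. For $\gamma\ge0$,
$$w(\nu)\le\gamma\iff\langle\varphi_\gamma,\nu\rangle\ge c.$$

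In this section we assume that the true mean drift is negative, that is, $\int x\,\nu_0(dx)<c$. Then $w_0=w(\nu_0)>0$. Let $\Gamma=w_0+1$, and fix $K>2$ so large that
$$\int_0^1\frac{x\,\nu_0(x)}{2/K+e^\Gamma(1-x)}\,dx>2c.$$
This is possible because $\nu_0(1)>0$.

For $0\le\gamma\le\Gamma$ put $a_\gamma=(1-2/K)/\varphi_\gamma(1)$. Then $1-a\varphi_\gamma\in\mathcal K$ for $0\le a\le a_\gamma$. Also $\varphi_\gamma(x)\ge x$ and $1-a_\gamma\varphi_\gamma(x)\le2/K+e^\Gamma(1-x)$, so
$$\Big\langle\frac{\varphi_\gamma}{1-a_\gamma\varphi_\gamma},\nu_0\Big\rangle>2c.\tag{4.2}$$

Let $w_\Delta=w(\nu_\Delta)$. By (2.5), $w_\Delta\to w_0$ as $\Delta\to0$, so $0<w_\Delta<\Gamma$ for $\Delta$ small. Define
$$J_\Delta(\gamma)=\max_{0\le a\le a_\gamma}\big[ac-\Lambda_\Delta(a\varphi_\gamma)\big],\qquad\overline w_\Delta(q)=\inf_{0\le\gamma\le\Gamma}\big[q\gamma+J_\Delta(\gamma)\big].\tag{4.3}$$

**Lemma 4.1.** *For $\Delta$ small, almost surely for all $\gamma\in[0,\Gamma]$,*
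$$\lim_{n\to\infty}\frac1{n\Delta}\log\Pi\big(w(\nu)\le\gamma\,|\,[\mathrm{data}]_n\big)=-J_\Delta(\gamma).$$
*The function $J_\Delta$ is nonincreasing, and it is positive exactly on $[0,w_\Delta)$.*

**Proof.** We follow the usual proof of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1993). The function $G(a)=\Lambda_\Delta(a\varphi_\gamma)$ is convex and differentiable in a neighbourhood of $[0,a_\gamma]$. We have $G'(0)=\langle\varphi_\gamma,\nu_\Delta\rangle$, which is less than $c$ exactly when $\gamma<w_\Delta$. This gives the set where $J_\Delta>0$. By (3.7), (4.2) and the definition of $\mathcal S$, we also have $G'(a_\gamma)>c$.

The upper bound is Chernoff's. If $\gamma>w_\Delta$, the probability tends to $1$ by Proposition 3.1.

If $\gamma\le w_\Delta$, take $c'>c$ close to $c$, and $a\in(0,a_\gamma)$ with $G'(a)=c'$. Tilt the posterior by $e^{n\Delta a\langle\varphi_\gamma,\nu\rangle}$. By (3.6) and Chernoff's bound, $\langle\varphi_\gamma,\nu\rangle$ tends to $c'$ in probability under the tilted laws. Undoing the tilt shows that the lower limit is at least
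$$G(a)-ac'\ge-J_\Delta(\gamma)-a_\gamma(c'-c).$$
Let $c'\downarrow c$. The monotonicity of $J_\Delta$ follows from that of the events. □

For comparison, the exponent of Macci and Petrella (2006), expressed per unit of time instead of per jump, is
$$\overline w_0(q)=\inf_\nu\big[qw(\nu)+\mathcal H(\nu_0|\nu)\big],\qquad\mathcal H(\nu_0|\nu)=\int\log\frac{d\nu_0}{d\nu}\,d\nu_0-\lambda_0+\lambda.$$
Here $\mathcal H(\nu_0|\nu)=\infty$ unless $\nu_0\ll\nu$.

**Proposition 4.1.** *Assume (H) and $\int x\,\nu_0(dx)<c$, and let $\Delta$ be small. Almost surely, for all $q>0$,*
$$\lim_{n\to\infty}\frac1{n\Delta}\log\psi_n(qn\Delta)=-\overline w_\Delta(q).\tag{4.4}$$
*Moreover*
$$\lim_{q\downarrow0}\frac{\overline w_\Delta(q)}q=w_\Delta,\qquad\sup_{q>0}|\overline w_\Delta(q)-\overline w_0(q)|\le C\Delta.\tag{4.5}$$

**Proof.** Write $P_n(\gamma)$ for the probability in Lemma 4.1. By (4.1), for $\gamma\in[0,\Gamma]$ and any partition $0=\gamma_0<\dots<\gamma_k=\Gamma$,
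$$e^{-\gamma(Q+1)}P_n(\gamma)\le\psi_n(Q)\le\sum_{j=1}^ke^{-\gamma_{j-1}Q}P_n(\gamma_j)+e^{-\Gamma Q}.$$
Take $Q=qn\Delta$, apply Lemma 4.1, and let the mesh of the partition tend to zero. Since $J_\Delta(\Gamma)=0$, this gives (4.4).

For $\gamma<w_\Delta$, Lemma 4.1 also gives
$$\min\{q\gamma,J_\Delta(\gamma)\}\le\overline w_\Delta(q)\le qw_\Delta.$$
This proves the first part of (4.5).

Let $\Lambda_0(f)=-\langle\log(1-f),\nu_0\rangle$. Integrating (3.7) along the segment from $0$ to $f$ and using (2.5), we get $|\Lambda_\Delta(f)-\Lambda_0(f)|\le C\Delta$. It remains to check that (4.3), with $\Lambda_0$ in place of $\Lambda_\Delta$, gives $\overline w_0$.

We have
$$\mathcal H(\nu_0|\nu)-\langle f,\nu\rangle+\Lambda_0(f)=\mathcal H\big(\nu_0\,|\,(1-f)\nu\big)\ge0.$$
So $\mathcal H(\nu_0|\nu)\ge J_0(\gamma)$ whenever $w(\nu)\le\gamma$. Now let $a$ be the maximizer in the definition of $J_0(\gamma)$. By (4.2), $a<a_\gamma$. Hence $\nu=\nu_0/(1-a\varphi_\gamma)$ satisfies $\langle\varphi_\gamma,\nu\rangle\ge c$, with equality if $a>0$, and it attains the bound. Thus $J_0(\gamma)=\min\{\mathcal H(\nu_0|\nu):w(\nu)\le\gamma\}$, which is what we needed. □

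The slow Markov walk limit needs no separate argument. Multiplying the intensity by $n\Delta$ and dividing the jumps by $n\Delta$ turns $Z_t$ into $Z_{n\Delta t}/(n\Delta)$. The predictive probability that this process reaches $q$ is exactly $\psi_n(qn\Delta)$.

## 5 Bayesian versus frequentist: the effect of aggregation

When the jumps are observed one by one, the posterior concentrates at $\nu_0$, and $\overline w_0(q)\le qw_0$ for all $q$. We now show that under (H) the first property fails for all small $\Delta$, and that the second can fail with it.

For a bounded measurable $\phi$ on $[0,1]$, extended by zero, put
$$\partial\phi(x,x')=\phi(x)+\phi(x')-\phi(x+x').$$
Let $\rho=\nu_0/\mu$ on $[0,1]$, and $\rho=(\nu_0*\nu_0)/(2\,\mu*\nu_0)$ on $(1,2)$.

**Proposition 5.1.** *Assume (H). For $\Delta$ small,*
$$\int x\,\nu_\Delta(dx)=\int x\,\nu_0(dx),$$
*but the continuous densities satisfy $\nu_\Delta(0)>\nu_0(0)$. In particular $\nu_\Delta\ne\nu_0$. Furthermore, for every bounded measurable $\phi$,*
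$$\lim_{\Delta\downarrow0}\frac{\langle\phi,\nu_\Delta-\nu_0\rangle}\Delta=\int_0^1\!\!\int_0^1\partial\phi(x,x')\Big[\rho(x+x')\mu(x)-\tfrac12\nu_0(x)\Big]\nu_0(x')\,dx\,dx'.\tag{5.1}$$

**Proof.** Take $\kappa=1$. At $x=0$ we have $\tau(0)=\int rh=p$, $h(0)=\eta(0)$ and $g(0)=(1-p)\Delta\nu_0(0)$. Hence (2.4) gives
$$\sigma(0)=\Delta\nu_0(0)+\frac{\mu(0)}{(1-p)^2}\int r\,d(e^{*\sigma}-\delta_0)>\Delta\nu_0(0).$$

Next, (2.4) gives $\sigma=(1-\tau)\sigma+\tau\sigma=\eta\,(r\star e^{*\sigma})+\sigma\,(r\star h)$. Therefore
$$\langle\phi,\sigma\rangle=\sum_{k\ge1}\frac1{(k-1)!}\int\Big(\sum_{j=1}^k\phi(x_j)\Big)\,r\Big(\sum_{j=1}^kx_j\Big)\,\eta(x_1)\prod_{j=2}^k\sigma(x_j)\,dx.\tag{5.2}$$
For $\phi(x)=x$ on $[0,1]$, the right side is $\int y\,r(y)h(y)\,dy=E[Y_1]=\Delta\int x\,\nu_0(dx)$. This proves the equality of the means.

The integral $\int\phi g=\int\phi rh$ is given by the same series as (5.2), with $\phi(\sum x_j)$ in place of $\sum\phi(x_j)$. In the difference of the two series the terms with $k=1$ cancel. By (2.5), those with $k\ge3$ sum to $O(\Delta^3)$. Thus
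$$\langle\phi,\sigma\rangle-\int\phi g=\iint\partial\phi(x,x')\,r(x+x')\,\eta(x)\,\sigma(x')\,dx\,dx'+O(\Delta^3).$$
Conditioning on the true number of jumps in a period gives, in the same way,
$$\Delta\langle\phi,\nu_0\rangle-\int\phi g=\frac{\Delta^2}2\iint\partial\phi(x,x')\,\nu_0(x)\,\nu_0(x')\,dx\,dx'+O(\Delta^3).$$
By (2.5), $\eta\to\mu$ and $\sigma/\Delta\to\nu_0$ uniformly. Consequently $r/\Delta\to\rho$ pointwise and boundedly on $[0,2)$. Subtracting the last two displays and dividing by $\Delta^2$ yields (5.1). □

The most favourable prior would seem to be one whose guess for the jump law is exactly right. Let $B,B'$ be independent with law $\ell_0$, and let $\lambda_\Delta=\langle1,\nu_\Delta\rangle$.

**Proposition 5.2.** *Assume (H) and $\int x\,\nu_0(dx)<c$, and let $\mu$ be proportional to $\ell_0$. As $\Delta\downarrow0$,*
$$\lambda_\Delta=\lambda_0+\frac{\Delta\lambda_0^2}2\,P(B+B'\le1)+o(\Delta),$$
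$$w_\Delta=w_0+\frac{\Delta\lambda_0^2}2\,\frac{E\big[(e^{w_0B}-1)(e^{w_0B'}-1);\,B+B'\le1\big]}{\lambda_0E[Be^{w_0B}]-c}+o(\Delta).$$
*For each small $\Delta$ there is $q_\Delta\in(0,\infty)$ such that, almost surely,*
$$\lim_{n\to\infty}\frac1{n\Delta}\log\frac{\psi_n(qn\Delta)}{\psi(qn\Delta,\nu_0)}<0\quad\text{if and only if}\quad0<q<q_\Delta.$$

**Proof.** The bracket in (5.1) is now $\frac12\nu_0(x)1_{\{x+x'\le1\}}$. Taking $\phi=1$ gives the expansion of $\lambda_\Delta$.

For $\phi(x)=e^{w_0x}-1$ we have $\partial\phi(x,x')=-\phi(x)\phi(x')$ when $x+x'\le1$. Put $\Psi_\Delta(\gamma)=\int(e^{\gamma x}-1)\,\nu_\Delta(dx)-c\gamma$. Then $\Psi_\Delta(w_\Delta)=0$, while
$$\Psi_\Delta(w_0)=-\frac{\Delta\lambda_0^2}2\,E[\phi(B)\phi(B');\,B+B'\le1]+o(\Delta).$$
Between $w_0$ and $w_\Delta$, the derivative $\Psi_\Delta'$ tends uniformly to $\lambda_0E[Be^{w_0B}]-c$, which is positive by strict convexity. The mean value theorem gives the expansion of $w_\Delta$. In particular $w_\Delta>w_0$ for $\Delta$ small.

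By (4.1) and (4.4), the limit in the statement is $qw_0-\overline w_\Delta(q)$. The function $\overline w_\Delta$ is concave, nonnegative and bounded by $J_\Delta(0)$. So $\overline w_\Delta(q)/q$ is continuous and nonincreasing, with limit $0$ at infinity. Its limit at zero is $w_\Delta>w_0$ by (4.5), and the last assertion follows. □

For example, if $\mu$ and $\ell_0$ are uniform, the limit in (5.1) is the integral of $\phi$ against $\lambda_0^2(1-3x/2)\,dx$. The posterior keeps the mean claim amount per unit of time but splits it into too many small jumps, which makes the process look safer than it is. The coefficient of this bias does not depend on the total mass of $\mu$.

Our results have two limits. The threshold on $\Delta$ is not explicit, and we prove nothing for long periods, where graphs other than forests may contribute. Also, (3.6) holds for $1-f\in\mathcal K$, with a threshold on $\Delta$ that depends on $K$. This is enough for the level crossing exponent at every $q$, but it is not a full large deviation principle on the space of Lévy measures.

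## Appendix: Proof of Lemma 2.2

*A comparison of convolution series.* Let $u=1_{[0,1]}$ and $F_a=\sum_{k\ge1}a^{k-1}u^{*k}/k!$. We first show that
$$F_b(y)\le2A^{2y+4}F_a(y)\qquad\text{for }y\ge0,\ \ 0<a\le b\le\min\{1,Aa\}.\tag{A.1}$$
For $y\le1$ we have $F_a(y)\ge1$ and $F_b(y)\le2$.

For $y>1$ let $j=\lfloor y\rfloor+2$, so that $1<y<j-1$. The density $u^{*j}$ is symmetric and unimodal, so $u^{*j}(y)\ge u^{*j}(1)=1/(j-1)!$. Hence
$$F_a(y)\ge a^{j-1}/(2j)!.\tag{A.2}$$
The terms of $F_b(y)$ with $k\le2j$ sum to at most $A^{2j}F_a(y)$. Since $u^{*k}\le1$, the others sum to at most $b^{j-1}/(2j)!\le A^jF_a(y)$. This proves (A.1).

*Bounds on $\mathcal S$.* Let $(\sigma,\tau)\in\mathcal S$. Then $\eta$ and $\sigma/\Delta$ lie between $u/C$ and $Cu$. Write $h=\sum_{k\ge1}h_k$, where $h_k=\eta*\sigma^{*(k-1)}/(k-1)!$. Then
$$h\ge C^{-1}F_{\Delta/C},\qquad\sum_kkh_k\le CF_{C\Delta},\qquad g\le C\Delta F_{C\Delta}.$$
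The terms $h_k$ with $k\ge2$ are continuous, and their series converges uniformly. Together with (A.2), this gives the stated properties of $h$. By (A.1), for $\Delta$ small,
$$r(y)\le C\Delta e^{Cy},\qquad\sum_kkh_k(y)\le Ce^{Cy}h(y).\tag{A.3}$$
For each fixed $b$ we also have, uniformly on $\mathcal S$,
$$\int e^{bv}h(v)\,dv=O(1),\qquad\sum_{k\ge1}\frac k{k!}\int e^{bv}\sigma^{*k}(v)\,dv=O(\Delta).\tag{A.4}$$

*The map preserves $\mathcal S$.* The right sides of (2.4) are
$$\tau^\sharp=r\star h,\qquad\sigma^\sharp=\frac{H}{\kappa-\tau},\qquad\text{where}\quad H=g\,\frac\eta h+\eta\,\big(r\star(e^{*\sigma}-\delta_0)\big).$$
They are continuous on $[0,1]$ by dominated convergence. On $[0,1]$ we have $h/\eta=1+O(\Delta)$ and $g=\Delta\nu_0(1+O(\Delta))$. So (A.3) and (A.4) give
$$0\le\tau^\sharp\le C\Delta,\qquad H=\Delta\nu_0\,(1+O(\Delta)).\tag{A.5}$$
Since $1\le\kappa/(\kappa-\tau)\le4/3$, the pair $(\sigma^\sharp,\tau^\sharp)$ belongs to $\mathcal S$ for $\Delta$ small.

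*The map is a contraction.* Join two points of $\mathcal S$ by a segment in the coordinates $(\log\sigma,\tau)$. This segment stays in $\mathcal S$. Let
$$d=\|\log\sigma_1-\log\sigma_2\|_\infty+\|\tau_1-\tau_2\|_\infty,$$
and denote derivatives along the segment by a dot.

We have $|\dot\sigma|\le d\sigma$ and $|\dot\eta|\le Cd\eta$, so $|\dot h_k|\le Cdk\,h_k$. By (A.3), $|\dot h|\le Cde^{Cy}h$ and $|\dot r|\le Cd\Delta e^{Cy}$. On $[0,1]$, the derivative of $h/\eta=1+\sum_{k\ge2}h_k/\eta$ is $O(d\Delta)$. With (A.4), these bounds give $|\dot\tau^\sharp|\le Cd\Delta$ and $|\dot H|\le Cd\Delta^2$. Hence
$$\|\tau_1^\sharp-\tau_2^\sharp\|_\infty\le C\Delta d,\qquad\|\log\sigma_1^\sharp-\log\sigma_2^\sharp\|_\infty\le C\|\tau_1-\tau_2\|_\infty+C\Delta d.$$

The set $\mathcal S$ is complete for the metric
$$\|\log\sigma_1-\log\sigma_2\|_\infty+\Delta^{-1/2}\|\tau_1-\tau_2\|_\infty,$$
and in this metric the map has Lipschitz constant at most $C\Delta^{1/2}$. For $\Delta$ small, Banach's theorem gives a unique fixed point and the convergence of the iteration. Finally, (2.5) follows from (A.3) and (A.5). □
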